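\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\operatorname{Tr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}

\title{\textbf{A Short Proof of Exact Recovery for Joint Community Detection and Rotational Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Khoo and Zhao introduced a semidefinite program that recovers two equal-sized communities, together with a rotation in $\SO(d)$ at each node, from sparse pairwise measurements. We give a short, self-contained proof of their exact recovery theorem. It consists of one quadratic identity, one scalar Chernoff bound and a crude count of walks. No dual certificate is constructed and no matrix concentration theorem is quoted. The proof also weakens the hypothesis: for edge probabilities $\alpha\log n/n$ within communities and $\beta\log n/n$ between them, $\alpha>2+\sqrt{8\beta}/d$ suffices.
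\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that objects of several types are each seen in an unknown orientation, and that relative orientations can be measured reliably only between objects of the same type. Finding both the types and the orientations is the problem of \emph{joint community detection and rotational synchronization}. It arises in cryo-electron microscopy, where images must be grouped by viewing direction and aligned before they are averaged.

In~\cite{FKZ}, Fan, Khoo and Zhao modeled this problem by a stochastic block model (SBM) with rotations on the edges, and proposed a semidefinite program (SDP) for it. Their main theorem~\cite[Theorem~3.1]{FKZ} gives a condition under which the SDP recovers two equal-sized clusters exactly. Later work turned to spectral methods~\cite{FKZspec}, the generalized power method~\cite{CCS} and multi-frequency algorithms~\cite{WZ}. In~\cite{FZ}, Fan and Zhao found the information-theoretic limits for finite groups. We know of no proof of the SDP theorem other than the original one.

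That proof derives the KKT conditions of the nonsmooth program, guesses the dual variables, and factors the resulting certificate. To show that the certificate is positive, it uses a binomial tail bound, the matrix and scalar Bernstein inequalities, a moment computation for $d=2$, and two sharp operator norm bounds resting on~\cite{HWX} and~\cite{LvHY}. In this work, we show that much less is needed.

\subsection{Our contributions}
We prove a stronger form of~\cite[Theorem~3.1]{FKZ} from first principles, using three observations. (1) Once a Gram factor of a feasible matrix is centered in each cluster, the optimality gap can be bounded directly. This gives optimality and uniqueness together. (2) At each node, only the \emph{difference} between signal and noise matters, and a single scalar Chernoff bound controls it in every dimension. (3) The operator norm of the noise need only be $o(\log n)$, and this follows from counting walks two steps at a time. The resulting condition confirms the conjecture in~\cite{FKZ} that the constant for $d>2$ can be lowered. The proof also extends to any fixed number of equal-sized clusters. We do not treat the other programs of~\cite{FKZ}, for unequal or unknown cluster sizes.

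Several ideas are borrowed. The plan of comparing a nodewise margin with an operator norm comes from the SBM literature~\cite{HWX,Ban}, as does the treatment of that margin as a single random variable. Our deterministic inequality is a primal counterpart of the certificate in~\cite{FKZ}, which is built from the same degrees and row sums. In~\cite{FC}, Fei and Chen compared feasible points directly with the ground truth in scalar models. The trace method with new and old steps goes back to~\cite{FK}, and refined stepwise accounting appears in, e.g.,~\cite{HKPX}. Norm bounds much sharper than ours are known~\cite{BvH,LvHY}; the point of ours is its short proof.

\subsection{Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:method} states the theorem and deduces it from three lemmas, and Section~\ref{sec:conclusion} lists open problems. The two probabilistic lemmas are proved in Appendix~\ref{app:tech} and the deterministic one in Appendix~\ref{app:main}.

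\subsection{Notations}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\langle\bm X,\bm Y\rangle=\T(\bm X^\top\bm Y)$. The $d\times d$ blocks of an $nd\times nd$ matrix $\bm X$ are $\bm X_{ij}$, and its block rows are $\bm X_i$. The parameters $d\ge2$ and $\alpha,\beta\ge0$ are fixed as $n\to\infty$, and implied constants may depend on them. Results of~\cite{FKZ,CCS} are numbered as in the arXiv versions.

\section{The probabilistic model and problem formulation}
\label{sec:model}

There are $n=2m$ nodes, divided into two clusters of size $m$. Let $C(i)$ be the cluster containing $i$. Node $i$ carries an unknown rotation $\bm R_i\in\SO(d)$. We observe the symmetric matrix $\bm A\in\mathbb R^{nd\times nd}$ with $\bm A_{ii}=\bm 0$, $\bm A_{ji}=\bm A_{ij}^\top$ and, independently for $i<j$,
\begin{equation*}
\bm A_{ij}=
\begin{cases}
\bm R_i\bm R_j^\top & \text{with probability } p=\alpha\log n/n, \text{ if } j\in C(i),\\
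\text{a Haar sample from } \SO(d) & \text{with probability } q=\beta\log n/n, \text{ if } j\notin C(i),\\
\bm 0 & \text{otherwise}.
\end{cases}
\end{equation*}
The task is to find the matrix $\bm M^*$ with $\bm M^*_{ij}=\bm R_i\bm R_j^\top$ for $j\in C(i)$ and $\bm M^*_{ij}=\bm 0$ otherwise.

\section{Semidefinite relaxation}
\label{sec:method}

The relaxation proposed in~\cite{FKZ} is
\begin{equation}
\max_{\bm M}\ \langle\bm A,\bm M\rangle\quad\text{s.t.}\quad \bm M\succeq0,\quad \bm M_{ii}=\bm I_d,\quad \sum_{j=1}^n\|\bm M_{ij}\|_\F\le m\sqrt d,\quad i=1,\dots,n.
\label{eq:sdp}
\end{equation}
The matrix $\bm M^*$ is feasible. \emph{Exact recovery} means that it is the unique maximizer.

\subsection{Two equal-sized clusters}

\begin{theorem}
\label{thm:main}
If
\begin{equation}
\alpha>2+\frac{\sqrt{8\beta}}{d},
\label{eq:cond}
\end{equation}
then $\bm M^*$ is the unique maximizer of~\eqref{eq:sdp} with probability $1-n^{-\Omega(1)}$.
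\end{theorem}

In~\cite[Theorem~3.1]{FKZ}, the same conclusion is stated under the condition
\begin{equation}
\alpha-\tau\log\frac{e\alpha}{\tau}>2,\qquad \tau=\sqrt{2\ell_d\beta},\qquad
\ell_d=\begin{cases}1,&d=2,\\2,&d>2,\end{cases}
\label{eq:old}
\end{equation}
where $\tau<\alpha$ is understood (see Remark~\ref{rem:range}). Since $\log(e\alpha/\tau)\ge1$, condition~\eqref{eq:old} gives $\alpha>2+\tau\ge2+\sqrt{8\beta}/d$. Hence Theorem~\ref{thm:main} contains that theorem for every $d\ge2$. It also shows that $\ell_d$ may be replaced by $4/d^2$.

\begin{remark}
\label{rem:range}
The restriction $\tau<\alpha$ is not displayed in~\cite[Theorem~3.1]{FKZ}, but the proof there uses it, and its analogue is explicit in~\cite[Theorem~2]{CCS}. It cannot be dropped. For $\alpha=1$ and large $\beta$ the inequality in~\eqref{eq:old} holds, yet with probability tending to one some node has no neighbor in its own cluster. Setting the off-diagonal blocks of $\bm M^*$ at that node to zero gives another feasible matrix with the same objective value.
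\end{remark}

\subsubsection{The steps of the proof}
Replace $\bm A_{ij}$ by $\bm R_i^\top\bm A_{ij}\bm R_j$ and $\bm M_{ij}$ by $\bm R_i^\top\bm M_{ij}\bm R_j$. This preserves the objective, the constraints and Haar measure, so from now on we assume that every $\bm R_i=\bm I_d$. Let $g_i$ be the number of neighbors of $i$ in $C(i)$, so that $\sum_{j\in C(i)}\bm A_{ij}=g_i\bm I_d$, and put
\begin{equation*}
\bm B_i=\sum_{j\notin C(i)}\bm A_{ij},\qquad b_i=\frac{\|\bm B_i\|_\F}{\sqrt d},\qquad \bm W=\bm A-\E\bm A.
\end{equation*}
A Haar rotation has mean zero, so $\E\bm A=p(\bm M^*-\bm I_{nd})$.

\paragraph{Step 1: Bound the optimality gap.}
Recovery is guaranteed once every margin $g_i-b_i$ dominates the operator norm of the noise.

\begin{lemma}
\label{lem:gap}
If $g_i-b_i>3\|\bm W\|$ for all $i$, then $\bm M^*$ is the unique maximizer of~\eqref{eq:sdp}.
\end{lemma}

\paragraph{Step 2: Bound the margins.}
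This is the only step that uses~\eqref{eq:cond}.

\begin{lemma}
\label{lem:margin}
Under~\eqref{eq:cond}, there is a constant $\epsilon>0$ such that $\min_i(g_i-b_i)>\epsilon\log n$ with probability $1-n^{-\Omega(1)}$.
\end{lemma}

\paragraph{Step 3: Bound the operator norm.}
Any bound of order $o(\log n)$ is now enough.

\begin{lemma}
\label{lem:norm}
Let $k=\lceil\max\{1,\alpha,\beta\}\log n\rceil$. For large $n$, we have $\|\bm W\|\le8k^{3/4}$ with probability at least $1-d/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $n$, Lemmas~\ref{lem:margin} and~\ref{lem:norm} give
\begin{equation*}
\min_i(g_i-b_i)>\epsilon\log n>24k^{3/4}\ge3\|\bm W\|
\end{equation*}
with probability $1-n^{-\Omega(1)}$. Lemma~\ref{lem:gap} then applies.
\end{proof}

\subsection{More than two clusters}
The model and the program~\eqref{eq:sdp} make sense for $K$ clusters of size $m=n/K$. A guarantee for $K>2$ was left open in~\cite{FKZ}. The same three steps give one, with the small changes listed in Appendix~\ref{app:K}.

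\begin{theorem}
\label{thm:K}
For a fixed number $K\ge2$ of equal-sized clusters, the conclusion of Theorem~\ref{thm:main} holds if $\alpha>K+2\sqrt{K\beta}/d$.
\end{theorem}

\section{Conclusion and open problems}
\label{sec:conclusion}
Exact recovery by~\eqref{eq:sdp} follows from a margin condition at each node and a weak bound on the operator norm, and both can be verified by elementary means. We do not claim that~\eqref{eq:cond} is necessary. Using the exact moment generating function of a Haar rotation in place of~\eqref{eq:mgf} below would improve it, and it is natural to ask whether this yields the true threshold of the SDP. Another question is whether the programs for unequal or unknown cluster sizes admit an equally short analysis.

\appendix

\section{Technical ingredients}
\label{app:tech}

\subsection{A Chernoff bound for the margins}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
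Let $\bm R$ be a Haar rotation, let $\|\bm U\|_\F=1$, and put $\xi=\langle\bm U,\bm R\rangle/\sqrt d$. Then $\E\xi=0$ and $|\xi|\le1$. We first show the Bennett-type bound
\begin{equation}
\E e^{t\xi}\le1+\frac{2}{d^2}(\cosh t-1).
\label{eq:mgf}
\end{equation}
Comparing power series gives $\E\cosh(t\xi)-1\le\E[\xi^2](\cosh t-1)$. If $d=2$, then $\xi$ has the law of $r\cos\theta$, with $r\in[0,1]$ fixed and $\theta$ uniform. Thus $\xi$ is symmetric and $\E\xi^2\le1/2$, which gives~\eqref{eq:mgf}. If $d\ge3$, distinct entries of $\bm R$ are uncorrelated: negating two suitable rows or two suitable columns preserves Haar measure and flips exactly one of the two entries. Each entry has variance $1/d$, so $\E\xi^2=1/d^2$. As $\E e^{-t\xi}\ge1$ by Jensen's inequality, we have $\E e^{t\xi}-1\le2(\E\cosh(t\xi)-1)$, and~\eqref{eq:mgf} follows again.

Now define
\begin{equation*}
f(s,t)=\frac\alpha2(1-e^{-s})-\frac{\beta}{d^2}(\cosh t-1),
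\end{equation*}
and fix $s=\log\frac{\alpha+2}{\alpha-2}>0$. Then $1-e^{-s}=4/(\alpha+2)$ and $\cosh s-1=8/(\alpha^2-4)$, so by~\eqref{eq:cond},
\begin{equation*}
f(s,s)=1+\frac{(\alpha-2)^2-8\beta/d^2}{\alpha^2-4}>1.
\end{equation*}
By continuity we can fix $t>s$ and $\delta>0$ with $f(s,t)=1+2\delta$. Let $\mathcal U$ be a finite $(1-s/t)$-net of the Frobenius unit sphere in $\mathbb R^{d\times d}$. It does not depend on $n$, and $s\|\bm B\|_\F\le t\max_{\bm U\in\mathcal U}\langle\bm U,\bm B\rangle$ for every $\bm B$. The blocks in row $i$ of $\bm A$ are independent, so~\eqref{eq:mgf} and $1+x\le e^x$ give
\begin{align*}
\E e^{s(b_i-g_i)}&\le\E e^{-sg_i}\sum_{\bm U\in\mathcal U}\E e^{t\langle\bm U,\bm B_i\rangle/\sqrt d}\\
&\le|\mathcal U|\,\bigl(1-p(1-e^{-s})\bigr)^{m-1}\Bigl(1+\frac{2q}{d^2}(\cosh t-1)\Bigr)^m=O\bigl(n^{-f(s,t)}\bigr).
\end{align*}
By Markov's inequality, $\mathbb P\{g_i-b_i\le(\delta/s)\log n\}=O(n^{-1-\delta})$. A union bound over $i$ proves the lemma with $\epsilon=\delta/s$.
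\end{proof}

\begin{remark}
Treating $g_i$ and $b_i$ together also avoids a difficulty in the original argument. For $d=2$, that argument uses the Gaussian-type tail $\mathbb P\{b_i>(1+o(1))\sqrt{c\beta/2}\,\log n\}\le n^{-c}$ from~\cite[Theorem~A.4]{FKZ}, which is too strong when degrees are logarithmic. Indeed $b_i\ge\frac12\T\bm B_i$, and for $\beta,t>0$,
\begin{equation*}
\frac{\log\E e^{t\T(\bm B_i)/2}}{\log n}\longrightarrow\frac\beta2\bigl(\E e^{t\cos\theta}-1\bigr)>\frac{\beta t^2}{8}.
\end{equation*}
By the G\"artner--Ellis theorem, the true exponent is therefore smaller than $c$. Theorem~\ref{thm:main} shows that the recovery statement is unaffected.
\end{remark}

\subsection{A weak operator norm bound}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Take $n$ so large that $3\le k\le n$. The diagonal blocks of $\bm W$ vanish. The blocks with $i<j$ are independent and centered, with $\|\bm W_{ij}\|\le1$ and $\E\|\bm W_{ij}\|^2\le k/n$.

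Expand $\E\T\bm W^{2k}$ as the sum of $\E\T(\bm W_{i_0i_1}\bm W_{i_1i_2}\cdots\bm W_{i_{2k-1}i_0})$ over closed walks of length $2k$ in the complete graph. Call a step \emph{old} if its edge was used earlier in either direction, and \emph{new} otherwise. Give new steps weight $k/n$ and old steps weight $1$, and let the weight of a walk be the product. A walk that uses some edge exactly once contributes zero. Any other walk has at most $k$ new steps. Bounding the trace by $d$ times the product of the norms shows that it contributes at most $d$ times its weight.

Fix $i_0$ and the set of times of the new steps, which contains time $1$ and has size at most $k$. There are at most $n4^k$ such choices. At least $k$ steps are old, so some $h\ge k/2$ old steps occur at times of the same parity. Pair each of these with the step just before it. This cuts the walk into $h$ disjoint pairs and $2k-2h$ single steps. Given the walk so far, we bound the total weight of the choices for the next piece.
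\begin{itemize}
\item \emph{A single step has total weight at most $k$.} A new step has at most $n$ choices, each of weight $k/n$. An old step has at most $k$ choices, each of weight $1$.
\item \emph{A pair $u\to v\to w$ has total weight at most $3k$.} Pairs with $w=u$ are determined by their first step, so they have total weight at most $k$. If $w\ne u$, the old edge $\{v,w\}$ was used before the pair began. This leaves at most $2k$ choices for $(v,w)$, each of weight at most $1$.
\end{itemize}
Multiplying these bounds and using $h\ge k/2$, we obtain
\begin{equation*}
\E\|\bm W\|^{2k}\le\E\T\bm W^{2k}\le dn\,4^kk^{2k}(3/k)^{k/2}=dn\,(48k^3)^{k/2}.
\end{equation*}
By Markov's inequality, $\mathbb P\{\|\bm W\|>8k^{3/4}\}\le dn\,(48/8^4)^{k/2}\le dn\,9^{-k}\le d/n$.
\end{proof}

\section{Proof of the remaining results}
\label{app:main}

\subsection{Two equal-sized clusters}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
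For any scalars or matrices $z_i$ indexed by the nodes, write $\bar z_i=\frac1m\sum_{j\in C(i)}z_j$ for the cluster average. Let $\bm M=\bm X\bm X^\top$ be feasible, so that $\bm M_{ij}=\bm X_i\bm X_j^\top$ and $\|\bm X_i\|_\F^2=d$. Put
\begin{equation*}
\bm Y_i=\bm X_i-\bar{\bm X}_i,\qquad y_i=\|\bm Y_i\|_\F^2,\qquad \bm N_i=\frac1m\sum_{j\notin C(i)}\bm M_{ij}.
\end{equation*}
For $j\in C(i)$ we have $\sqrt d\,\|\bm M_{ij}\|_\F\ge\T\bm M_{ij}=d-\frac12\|\bm Y_i-\bm Y_j\|_\F^2$. Since the $\bm Y_j$ sum to zero over each cluster, the row constraint in~\eqref{eq:sdp} gives
\begin{equation}
\sqrt d\,\|\bm N_i\|_\F\le\frac{\sqrt d}{m}\sum_{j\notin C(i)}\|\bm M_{ij}\|_\F\le\frac1{2m}\sum_{j\in C(i)}\|\bm Y_i-\bm Y_j\|_\F^2=\frac{y_i+\bar y_i}{2}.
\label{eq:row}
\end{equation}

Next we compute the gap. Since $\bm A$ is symmetric and $\bm X-\bm Y=\bar{\bm X}$,
\begin{equation*}
\langle\bm A,\bm M\rangle=\langle\bm X,\bm A\bm X\rangle=\langle\bm Y,\bm A\bm Y\rangle+\langle\bm X+\bm Y,\bm A\bar{\bm X}\rangle.
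\end{equation*}
The $i$-th block row of $\bm A\bar{\bm X}$ is $g_i\bar{\bm X}_i+\bm B_i\bar{\bm X}_j$, where $j$ is any node outside $C(i)$. Moreover $\langle\bm X_i+\bm Y_i,\bar{\bm X}_i\rangle=d-y_i$ and $(\bm X_i+\bm Y_i)\bar{\bm X}_j^\top=2\bm N_i-\bar{\bm N}_i$. As $\langle\bm A,\bm M^*\rangle=d\sum_ig_i$, we get the identity
\begin{equation}
\langle\bm A,\bm M^*-\bm M\rangle=\sum_ig_iy_i-\langle\bm Y,\bm A\bm Y\rangle-\sum_i\langle\bm B_i,2\bm N_i-\bar{\bm N}_i\rangle.
\label{eq:identity}
\end{equation}

We bound the two subtracted terms. Since $\bm M^*\bm Y=\bm 0$,
\begin{equation*}
\langle\bm Y,\bm A\bm Y\rangle=\langle\bm Y,\bm W\bm Y\rangle-p\|\bm Y\|_\F^2\le\|\bm W\|\sum_iy_i.
\end{equation*}
Averaging~\eqref{eq:row} over a cluster gives $\sqrt d\,\|\bar{\bm N}_i\|_\F\le\bar y_i$, so by Cauchy--Schwarz,
\begin{equation}
\sum_i\langle\bm B_i,2\bm N_i-\bar{\bm N}_i\rangle\le\sum_ib_i(y_i+2\bar y_i)=\sum_i(b_i+2\bar b_i)y_i.
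\label{eq:cross}
\end{equation}
Here $\bar b_i\le\|\bm W\|$. Indeed, let $\bm V\in\mathbb R^{nd\times d}$ have blocks $\bm 0$ on $C(i)$ and $\bm I_d$ on the other cluster. Then $(\bm W\bm V)_j=\bm B_j$ for $j\in C(i)$, so $\bar b_i^{\,2}\le\frac1m\sum_{j\in C(i)}b_j^2\le\|\bm W\bm V\|_\F^2/(md)\le\|\bm W\|^2$. Substituting into~\eqref{eq:identity},
\begin{equation*}
\langle\bm A,\bm M^*-\bm M\rangle\ge\sum_i\bigl(g_i-b_i-3\|\bm W\|\bigr)y_i.
\end{equation*}
The right side is positive unless $\bm Y=\bm 0$. In that case $\bm M_{ij}=\bm X_i\bm X_i^\top=\bm I_d$ for $j\in C(i)$, and~\eqref{eq:row} forces $\bm M_{ij}=\bm 0$ for $j\notin C(i)$. That is, $\bm M=\bm M^*$.
\end{proof}

\subsection{More than two clusters}
\label{app:K}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
For each cluster $D\ne C(i)$, let $\bm B_i^D=\sum_{j\in D}\bm A_{ij}$ and $\bm N_i^D=\frac1m\sum_{j\in D}\bm M_{ij}$. Put $b_i=\max_D\|\bm B_i^D\|_\F/\sqrt d$.

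In the proof of Lemma~\ref{lem:gap}, inequality~\eqref{eq:row} holds with $\sqrt d\sum_D\|\bm N_i^D\|_\F$ on the left. Hence~\eqref{eq:identity} and~\eqref{eq:cross} hold with the inner products involving $\bm B_i^D$ summed over $D$. Using one matrix $\bm V$ for each $D$ gives $\bar b_i\le(K-1)\|\bm W\|$. So the lemma holds with $2K-1$ in place of $3$.

In the proof of Lemma~\ref{lem:margin}, sum over $D$ as well as over $\bm U$. Since $m=n/K$, the exponent $f$ becomes $2f/K$. Taking $s=\log\frac{\alpha+K}{\alpha-K}$ gives
\begin{equation*}
\frac2Kf(s,s)=1+\frac{(\alpha-K)^2-4K\beta/d^2}{\alpha^2-K^2}>1,
\end{equation*}
so that lemma holds too. Lemma~\ref{lem:norm} is unchanged, and we conclude as for Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ban}
A.~S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.}, 18:345--379, 2018.

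\bibitem{BvH}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44:2479--2506, 2016.

\bibitem{CCS}
S.~Chen, X.~Cheng, and A.~M.-C. So. Non-convex joint community detection and group synchronization via generalized power method. In \emph{AISTATS}, PMLR 238:2899--2907, 2024. arXiv:2112.14204.

\bibitem{FKZ}
Y.~Fan, Y.~Khoo, and Z.~Zhao. Joint community detection and rotational synchronization via semidefinite programming. arXiv:2105.06031, 2021.

\bibitem{FKZspec}
Y.~Fan, Y.~Khoo, and Z.~Zhao. A spectral method for joint community detection and orthogonal group synchronization. \emph{SIAM J. Matrix Anal. Appl.}, 44:781--821, 2023.

\bibitem{FZ}
Y.~Fan and Z.~Zhao. Information limits of joint community detection and finite group synchronization. arXiv:2412.16387, 2024.

\bibitem{FC}
Y.~Fei and Y.~Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635, 2019.

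\bibitem{FK}
Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1:233--241, 1981.

\bibitem{HWX}
B.~Hajek, Y.~Wu, and J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 62:2788--2797, 2016.

\bibitem{HKPX}
J.-T. Hsieh, P.~K. Kothari, A.~Potechin, and J.~Xu. Ellipsoid fitting up to a constant. arXiv:2307.05954, 2023.

\bibitem{LvHY}
R.~Lata{\l}a, R.~van Handel, and P.~Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.}, 214:1031--1080, 2018.

\bibitem{WZ}
L.~Wang and Z.~Zhao. Multi-frequency joint community detection and phase synchronization. arXiv:2206.12276, 2022.

\end{thebibliography}

\end{document}
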